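\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Eh}{\widehat{E}}

\begin{document}
\setcounter{secnumdepth}{2}
\title{Who Found the Failure? Secret Inspection versus Reciprocity in Audit Peer Review}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peer reviewers have expertise that government inspectors lack, but they can trade leniency with one another. We add this reciprocity to the oversight model of Gao, Lu, and Yang (2026) and ask how much uninformed inspection is needed to stop it. Identical audit firms repeatedly review anonymized files at a quadratic cost, with no cap on verification, and may sign binding side contracts among themselves. An inspector commits to a random volume of inspection, which does not react to the reviews, and pools her findings with theirs. Against agreements based on public information, we solve her problem exactly: among all policies with a given expected volume, secret independent exponential draws minimize the gain from collusion. The gain can be eliminated if and only if the expected volume reaches a threshold, which is bounded independently of the number of firms and of their patience. A disclosed volume, however large, does not reduce the gain. Against agreements that also use private messages and mediators, one secret draw with mean $m$, kept forever, holds the gain to order $1/m^2$, and we determine the best leading constant among such draws.
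\end{abstract}
\newpage

\section{Introduction}

The people best able to recognize a failed audit are other auditors. They also have a reason to overlook it, since their own audits will be reviewed in turn. The replacement of peer review by Public Company Accounting Oversight Board (PCAOB) inspection is therefore often described as an exchange of expertise for independence \citep{defond,lohlein}. The question behind that debate is whether an oversight system can have both, and at what cost.

\citet{gly}, hereafter GLY, give a theory of the value of expertise. In their Judgment Regime (Regime J), a reviewer uses a private signal to decide how much to verify. In their Commitment Regime (Regime C), an inspector has no signal but fixes her verification in advance. Investors prefer Regime J exactly when the signal is informative enough. The reviewer in that comparison acts for investors, and GLY name reciprocity among reviewers as the first issue that their analysis leaves open.

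We study reciprocity by letting $n$ identical audit firms play GLY's game repeatedly, both as auditors and as reviewers. Files are anonymized, and the amount of verification that a firm may do is not capped. The firms can punish one another through future reviews and can write binding contracts for payments among themselves. An inspector without expertise commits to a volume of inspection that may be random but does not react to the reviews. Her findings are pooled with those of the peers, so a sanctioned firm is not told who found its failure.

We first show that reciprocity can overturn GLY's ranking. If the sanction for a failure is large enough relative to the reviewer's stake, the profession's best agreement is to verify nothing, however good its information is. Adding inspection does not disturb this agreement when the volume of inspection is disclosed. The firms subtract the inspector's findings from the total and see at once whether one of them has broken ranks.

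Our main result determines how much secret inspection is needed and how it should be distributed. It concerns \emph{public} agreements, in which behavior and payments depend on commonly observed information. These include all perfect public equilibria. Among all inspection processes with a given expected volume, independent exponential draws minimize the profession's gain from collusion, and we give the minimized gain in closed form. It is zero if and only if the inspector's expected findings are at least
\[
\frac{n-1}{n}\cdot\frac{L}{I}
\]
times those of \emph{one} honest reviewer. Here $L$ is the auditor's loss from a finding and $I$ is the investment that the finding saves. The result is exact for every number of firms and every discount factor. With $L=I$ and a hundred firms, an inspector who produces one percent as many findings as the peers leaves the profession no reason to be lenient.

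The reason is that a cartel must punish unexplained findings. When the inspector's volume is secret, it ends up punishing her findings too. Since no member can be singled out, all of them must bear the punishment. One inspector thus imposes a cost on every firm at once, and she need not grow with the profession. The exponential distribution is best because it has no upper tail in which a defection is especially easy to recognize.

We then allow private messages, private strategies, and a mediator. Here the inspector can use her commitment power in another way: she draws her volume once and keeps it. The firms may learn the total rate of findings exactly, but they cannot tell a member who has always verified a little more from a slightly stricter inspector. With a suitable draw of mean $m$, the gain from collusion is $O(1/m^2)$, uniformly in the number of firms and their patience. We find the best constant among permanent draws.

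Uniformity in patience uses the absence of a cap and of outside parties to the contract. We therefore also treat capped verification, with self-review prohibited and voluntary payments to outsiders allowed. An expected volume of order $1/(1-\delta)$, where $\delta$ is the discount factor, then makes honest review the only perfect public equilibrium outcome. This volume is again independent of $n$.

\subsection{Related Literature}

Our paper belongs to the theory of audit oversight and self-regulation. GLY treat commitment and judgment as alternatives. We show that a small amount of the first can protect the second. In \citet{dfh}, a government raises the enforcement of a self-regulatory body by threatening to enforce in its place. In \citet{kl}, an honest external auditor checks a collusive internal one. Our inspector never checks or sanctions a reviewer. \citet{ilz} design peer-monitoring hierarchies and leave collusion open. Randomness has been used against collusion and retaliation before, in monitors' wages \citep{oc}, in responses to whistleblowers \citep{cp,rk}, and in the data of pricing algorithms \citep{zhang}. Our contribution is to find the least amount needed and its optimal form.

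We also contribute to the theory of repeated games. That an aggregate signal forces a team to destroy surplus is due to \citet{holmstrom} and \citet{rmm}. Our upper bound for public agreements combines the likelihood-ratio argument of \citet{amp} with the summation of incentive constraints used by \citet{ss}. Those papers take the noise as given. We optimize over all nonnegative noise processes and exhibit a saddle point. \citet{pru} show that differentially private signals force approximately myopic play, with an error proportional to $\delta/(1-\delta)$. Our game is more special, but our main result has no error and no dependence on $\delta$. The deviation behind our result on private communication is adapted from \citet{sw20,sw23}, where a player in a large population permanently imitates a commitment type. Our version holds for every $n\ge2$, survives binding fines, and has a matching lower bound. Squared Airy densities, which we use there, are known minimizers of Fisher information under a first-moment constraint \citep[e.g.,][]{alghamdi}.

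Section \ref{sec:model} sets up the model, and Section \ref{sec:eq} solves the benchmark cases. Section \ref{sec:main} contains the main result. Section \ref{sec:private} adds private communication, Section \ref{sec:ext} gives extensions and implications, and Section \ref{sec:con} lists what remains open. All proofs are in the Appendix.

\section{Model Set-Up}\label{sec:model}

Each engagement is as in GLY. A project costs $I$ and pays $X$ in state $G$ and zero in state $B$. The states are equally likely. Audit effort $\beta\in[0,1)$ costs $k\beta^2/2$. A good project always receives a clean report, and a bad one does so with probability $1-\beta$. The rate of audit failure is thus $f=(1-\beta)/2$. Verifying a clean report at level $a$ costs $ca^2/2$ and yields $a$ findings in expectation if the audit failed, and none otherwise. A finding saves $I$ and costs the auditor $L$. We assume $i\equiv I/c\in(0,1)$ and $l\equiv L/k\in(0,1)$. A peer reviewer sees a finitely valued signal $s$, with distribution $p_G$ or $p_B$ according to the state, which is conditionally independent of the report.

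There are $n\ge2$ audit firms, with discount factor $\delta\in(0,1)$. Each has a unit mass of audit teams, and each team handles one engagement in every period $t=0,1,\dots$. Effort is a standing feature of a team's practice and is chosen once, at the outset.

In each period the clean reports are pooled, anonymized, and divided equally at random among the firms. Firm $j$ privately chooses a rule $a_j(s)\ge0$, with critical verification level $x_j=\sum_s p_B(s)a_j(s)$. On these files it has the objective of GLY's stakeholder: $Ifx_j$ less the cost of verification. It also bears the sanctions on its own teams. It is reimbursed for the findings that it happens to make against itself, so that a myopic reviewer behaves exactly as in Regime J.

We depart from GLY's technology by not capping $a$. A level above one represents a reviewer who draws extra files from the pool. Levels chosen by different parties add, and payoffs are counted per finding. Section \ref{sec:ext} restores the cap.

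An \textbf{inspector} has no signal. In period $t$ she verifies every clean report at level $Z_t/n$, so her volume $Z_t\ge0$ is in the same units as $x_j$. A \emph{policy} is an announced law for the process $(Z_t)$. It may be nonstationary and serially dependent, but it does not depend on the firms' behavior. A policy has \emph{budget} $m$ if
\[
(1-\delta)\sum_t\delta^tE[Z_t]\le m.
\]
Findings are released without their source. Each firm receives a mass $fY_t/n$ of them, where
\[
Y_t=\sum_jx_{jt}+Z_t .
\]
Thus the total $Y_t$ is publicly observed. Unless we say that inspection is \emph{disclosed}, $Z_t$ is not.

The order of events is:
\begin{itemize}
\item The inspector commits to a policy, and the teams choose effort.
\item Taking effort as given, the firms adopt an agreement.
\item In each period the firms verify, $Y_t$ is observed, and side payments are made.
\end{itemize}

An \textbf{agreement} specifies strategies for the firms and net payments $\tau_{jt}$ with $\sum_j\tau_{jt}\ge0$. Money can be transferred or wasted, but none comes from outside. The firms may exchange private messages with one another and with a mediator, who can randomize but observes only messages and totals. Payments may depend on these observations and lotteries, and they are enforced. We require the expected discounted sums of verification costs and of $|\tau_{jt}|$ to be finite under obedience. An agreement is \emph{sustainable} if no firm gains by changing its verification or its messages.

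An agreement is \emph{public} if there are no messages, payments depend only on the totals observed so far and on public lotteries, and each firm's verification depends only on that same history and on fresh private randomization. Perfect public equilibria, with or without voluntary side payments, are sustainable public agreements.

We write $\Eh[y]=(1-\delta)\sum_t\delta^t\frac1n\sum_jE[y_{jt}]$. The \emph{gain} $W$ of an agreement is the firms' average discounted payoff less their payoff under myopic review without payments. An \emph{equilibrium} is an effort level and a sustainable agreement with $W\ge0$, such that effort is optimal for each team. As in GLY, the last condition is
\begin{equation}\label{effort}
\beta=\frac l2\,\Eh[Y/n].
\end{equation}

\section{Equilibrium}\label{sec:eq}

\subsection{Honest Review}

Let $P(s)=fp_B(s)+p_G(s)/2$ be the probability of a clean report together with signal $s$. Define
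\begin{equation}\label{abar}
\gamma=\frac{c}{\sum_sp_B(s)^2/P(s)},\qquad
\bar a=\frac{If}{\gamma}=i\sum_s\frac{(1-\beta)p_B(s)^2}{(1-\beta)p_B(s)+p_G(s)},\qquad
\rho=\frac{n-1}{n}\frac LI\,\bar a .
\end{equation}
Here $\bar a$ is GLY's critical verification level. We call $d_j=\bar a-x_j\le\bar a$ the \emph{leniency} of firm $j$, and we call review \emph{honest} if $d_j=0$.

\begin{lemma}\label{lem:reduce}
The least cost of the critical level $x$ is $\gamma x^2/2$. Up to terms that no reviewer affects, firm $j$'s payoff in a period is
\begin{equation}\label{stage}
u_j=\gamma\Bigl(\frac{\rho}{n-1}\sum_{j'\ne j}d_{j'}-\frac{d_j^2}{2}\Bigr).
\end{equation}
Moreover, $\gamma\le c$, $0<\bar a\le i$, $\rho<L/c$, and $\bar a$ is continuous and nonincreasing in $\beta$.
\end{lemma}

Nothing but $x_j$ affects what others observe, so we let each firm choose $x_j$ and use the cheapest rule. By \eqref{stage}, honest review is always sustainable, and
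\begin{equation}\label{gain}
W=\Eh\bigl[\gamma(\rho d-d^2/2)-\tau\bigr].
\end{equation}
Investors' payoff per engagement, net of all verification costs, is
\begin{equation}\label{U}
U=\frac{X-I}{2}-\Eh\Bigl[If\Bigl(1-\frac Yn\Bigr)+\frac{\gamma x^2}{2}+\Bigl(f+\frac12\Bigr)\frac{cZ^2}{2n^2}\Bigr].
\end{equation}

Honest review without inspection reproduces Regime J, with effort $\beta_J$ and payoff $U_J$. The best constant inspection level without peer review reproduces Regime C, with payoff $U_C$. GLY show that this level is unique and positive (their Proposition 3). They also index signals by a continuous, strictly Blackwell-ordered informativeness $q\in[0,1]$, running from no information to full information. Their Proposition 4 gives a threshold $q^\dagger\in(0,1)$ such that $U_J>U_C$ if and only if $q>q^\dagger$.

\subsection{Reciprocity under Disclosed Inspection}

For $m\ge0$, let
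\begin{equation}\label{Gamma}
d_m=\min\{\bar a,(\rho-m)^+\},\qquad \Gamma(m)=\gamma\Bigl((\rho-m)d_m-\frac{d_m^2}{2}\Bigr).
\end{equation}
By \eqref{gain}, $\Gamma(0)$ is the largest feasible gain, and it requires leniency $d_0$ at every firm in every period.

\begin{proposition}\label{prop:disclosed}
Suppose that $Z_t$ is deterministic, or is disclosed together with $Y_t$. Whatever the budget, a sustainable public agreement attains $\Gamma(0)$. If $\delta\ge1/2$, so does a perfect public equilibrium without payments.
\end{proposition}

If $(n-1)L\ge nI$, then $d_0=\bar a$, so the profession's best agreement is to verify nothing. Peer review is then equivalent to Regime C at level zero. Investors strictly prefer Regime C for every $q$, even when the peers are perfectly informed.

\section{Main Results}\label{sec:main}

We now let the inspector keep her volume secret. The \emph{exponential policy} draws the $Z_t$ independently from the exponential distribution with mean $m$.

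\begin{proposition}\label{prop:main}
Fix any $n\ge2$, $\delta\in(0,1)$, signal, effort level, and budget $m>0$.
\begin{enumerate}
\item Under every policy with budget $m$, some sustainable public agreement gains at least $\Gamma(m)$.
\item Under the exponential policy, no sustainable public agreement gains more than $\Gamma(m)$. If $m\ge\rho$, every such agreement with $W\ge0$ has honest review in all periods, almost surely.
\item If $m<\rho$, every other i.i.d.\ policy with budget $m$ admits a sustainable public agreement that gains strictly more than $\Gamma(m)$.
\end{enumerate}
Hence the gain from public agreements can be eliminated if and only if $m\ge\rho$.
\end{proposition}

The result rests on two matching facts about the cost of running a cartel. To state them, consider a public agreement at the start of period $t$. Conditional on the public history, let $W_t$ be the continuation gain, and let $D_t$ and $Q_t$ be the expectations of $\frac1n\sum_jd_{jt}$ and $\frac1n\sum_jd_{jt}^2$.

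\begin{lemma}\label{lem:waste}
\begin{enumerate}
\item Under any policy with budget $m$, any constant leniency $d\in[0,\bar a]$ is sustained by a public agreement with $\Eh[\tau]\le\gamma md$.
\item Under the exponential policy, suppose that a sustainable public agreement has $W_t\le\overline W$ almost surely for all $t$, where $\overline W$ is a constant. Then, almost surely,
\begin{equation}\label{recursion}
W_t\le(1-\delta)\gamma\Bigl(\rho D_t-mD_t^+-\frac{Q_t}{2}\Bigr)+\delta\overline W .
\end{equation}
\end{enumerate}
\end{lemma}

Part 1 uses a simple contract. A firm with leniency $d$ would gain $\gamma d$ per unit of extra verification. The cartel removes the temptation by charging every member $\gamma d$ for each unit by which the total exceeds the agreed level. The proceeds cannot be returned without undoing the incentive. The charge also falls on the inspector's findings, so each member loses up to $\gamma dm$. This contract needs no knowledge of how inspection is distributed.

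Part 2 says that nothing cheaper exists under the exponential policy. A cartel would like to concentrate its punishments on the totals that are most suggestive of a defection. But an extra $\varepsilon$ of verification raises the likelihood of any total by a factor of at most $e^{\varepsilon/m}$. Nor can it punish one member by rewarding another, because all members move the total in the same way. A unit of leniency thus brings the average firm $\gamma\rho$ in avoided sanctions and costs it at least $\gamma m$ in enforcement. Patience raises the punishments that are available, but it does not make them cheaper.

The lower bound does not depend on binding contracts when firms are patient.

\begin{proposition}\label{prop:tacit}
Fix an i.i.d.\ policy with budget $m<\rho$, and let $\eta>0$. For all $\delta$ close enough to one, a perfect public equilibrium with a public lottery and no payments gains at least $\Gamma(m)-\eta$.
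\end{proposition}

Since $\rho<L/c$, the inspector can choose a sufficient budget without knowing the firms' patience, effort, or expertise.

\begin{corollary}\label{cor:public}
Suppose that agreements are public, $n\ge L/c$, and the inspector uses the exponential policy with $m=L/c$. An equilibrium exists. In every equilibrium, review is honest, $\beta\ge\beta_J$, and
\[
U\ge U_J-\frac{L^2}{cn^2}.
\]
In particular, if $q>q^\dagger$, then $U>U_C$ for all large $n$, whatever $\delta$ is.
\end{corollary}

\section{Private Communication}\label{sec:private}

Proposition \ref{prop:main} does not cover agreements that use private information, and such agreements are known to help cartels with noisy monitoring \citep{rahman}. We now allow all agreements.

A \emph{permanent} policy draws one secret $Z$ and sets $Z_t=Z$ for all $t$. Let $\Gamma^*(m)$ be the infimum, over permanent policies with $E[Z]\le m$, of the supremum of the gains of sustainable agreements. Let $-\alpha\approx-2.338$ be the largest zero of the Airy function $\Ai$.

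\begin{proposition}\label{prop:private}
\begin{enumerate}
\item Let $m>4\rho$, and let the permanent draw have the gamma distribution with shape $4$ and mean $m$. Every sustainable agreement satisfies
\[
W\le\frac{4\delta\gamma\rho^4}{m(m-4\rho)}.
\]
If $W\ge0$, it also satisfies $\bigl(\Eh[d^2]\bigr)^{1/2}\le6\rho^2/(m-4\rho)$.
\item For a given signal and effort level, uniformly in $n$ and $\delta$,
\[
\lim_{m\to\infty}\frac{m^2\,\Gamma^*(m)}{\delta\gamma\rho^4}=\frac{8\alpha^3}{27}\approx3.787 .
\]
\end{enumerate}
\end{proposition}

Consider a firm that always verifies $\varepsilon$ more than it is told to, and otherwise behaves as if it had obeyed. Everything that the others ever see is what they would see if the draw were $Z+\varepsilon$. The cartel's only evidence against the firm is that $Z+\varepsilon$ may be a slightly less likely draw than $Z$. That evidence is measured by the Fisher information of the draw, and it does not accumulate over time. Part 2 shows that the simple gamma policy is within six percent of the best constant.

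\begin{corollary}\label{cor:private}
Allow all agreements, and let the inspector use the gamma policy with $m=\sqrt n$. Along any sequence of equilibria with $n\to\infty$, and with arbitrary discount factors, $\beta\to\beta_J$ and $\liminf U\ge U_J$.
\end{corollary}

Thus an expected inspection level of $1/\sqrt n$ per file secures the value of professional judgment in a large profession.

\section{Extensions and Empirical Implications}\label{sec:ext}

The optimality of the exponential policy does not come from quadratic costs or from symmetry. Replace firm $j$'s loss $\gamma d_j^2/2$ by a differentiable convex function $\phi_j(x_j)\ge0$ on $[0,\infty)$ that vanishes only at its honest level $\bar a_j>0$. This allows the firms to differ in expertise.

\begin{proposition}\label{prop:general}
Consider public agreements without private randomization. Among policies with budget $m>0$, the exponential policy minimizes the largest sustainable gain. The minimum is
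\begin{equation}\label{general}
\max_{x\in[0,\infty)^n}\frac1n\Bigl\{\sum_j\Bigl(\frac{n-1}{n}Lf(\bar a_j-x_j)-\phi_j(x_j)\Bigr)-m\Bigl(-\sum_j\phi_j'(x_j)\Bigr)^+\Bigr\}.
\end{equation}
\end{proposition}

This value need not reach zero. When firms differ, balanced payments can shift verification from more expert to less expert reviewers, and no policy prevents that.

Two other assumptions matter when contracts are binding. An outsider could collect the charges in Lemma \ref{lem:waste} in exchange for a fixed fee, and then nothing would be wasted \citep{holmstrom}. A firm held at a cap on verification could play a similar role \citep[cf.][]{lm}. If payments must be voluntary, neither assumption is needed, at the price of a budget that depends on patience.

Consider the following \emph{two-panel system}, with $n$ even. The firms are divided into two equal panels. Each firm reviews an equal anonymized share of the other panel's files, so none reviews itself. Rules are capped, $a_j(s)\in[0,1]$. In every period the inspector adds to each panel's total an independent secret volume that is uniform on $[0,m]$, so her budget is $m$. Both totals are published. The firms and any finite number of outsiders may then make voluntary public payments.

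\begin{proposition}\label{prop:panels}
In the two-panel system, if $m>\dfrac{4\delta}{1-\delta}\dfrac Lc$, then review is honest after every public history in every perfect public equilibrium.
\end{proposition}

\subsection*{Empirical Implications}

First, an inspectorate's contribution can be far larger than its own findings suggest. At the threshold of Proposition \ref{prop:main}, its findings are less than a fraction $L/(nI)$ of the peers' findings. Yet if $(n-1)L\ge nI$, the profession would choose to find nothing without it.

Second, the model separates two kinds of transparency. Publishing the total of findings is compatible with independence. Publishing who made them, or how much the inspector examined, lets the profession police an agreement at no cost.

Third, a more expert profession needs more inspection. At a given effort level, $\rho$ is proportional to $\bar a$, which increases in $q$ by GLY's Proposition 2. The threshold also rises with the sanction $L$ and falls with the verification cost $c$.

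\section{Conclusions}\label{sec:con}

Reciprocity can remove the whole advantage of professional judgment, and disclosed inspection does not bring it back. In our model, a secret and random volume of inspection does. Against public agreements we have found the exact volume required and the optimal way to distribute it.

Three questions remain open. We have identified the best constant against private communication only among permanent policies. We have not studied inspectors who react to the peers' findings or who can reward reviewers. Finally, our results on secret inspection use anonymized files, and it would be useful to know how much more inspection is needed when reviewers can sometimes tell whose work they are reading.

\newpage
\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:reduce}}
A rule $a$ costs $\frac c2\sum_sP(s)a(s)^2$. By the Cauchy--Schwarz inequality,
\[
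x^2\le\sum_s\frac{p_B(s)^2}{P(s)}\sum_sP(s)a(s)^2,
\]
with equality when $a$ is proportional to $p_B/P$. The least cost is therefore $\gamma x^2/2$. Taking $a\equiv1$ gives $\gamma\le c$.

Since $If=\gamma\bar a$, the payoff from reviewing is $Ifx_j-\gamma x_j^2/2=\gamma\bar a^2/2-\gamma d_j^2/2$. Net sanctions are $Lf(Y-x_j)/n$, and $Lf/n=\gamma\rho/(n-1)$. This gives \eqref{stage}. Each term of the sum for $\bar a$ in \eqref{abar} is at most $p_B(s)$ and is continuous and nonincreasing in $\beta$. The remaining claims follow.

\subsection{Proof of Proposition \ref{prop:disclosed}}
Prescribe $d=d_0$. The quantity $Y_t-Z_t-n(\bar a-d)$ is public, and it equals $\varepsilon$ if one firm verifies $\varepsilon$ more than prescribed. Charge every firm $\gamma d$ times its positive part. The deviation saves $\gamma(d\varepsilon-\varepsilon^2/2)\le\gamma d\varepsilon^+$, and nothing is paid under obedience.

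Without payments, let the firms switch to honest review forever once this quantity is nonzero. A deviation saves at most $(1-\delta)\gamma d^2/2$. It loses $\delta\Gamma(0)\ge\delta\gamma d^2/2$, because $d\le\rho$. It is thus unprofitable when $\delta\ge1/2$.

\subsection{Proof of Lemma \ref{lem:waste}}
\textbf{Proof of Part 1}

Prescribe $d$ after every history. Let $\xi_t=Y_t-n(\bar a-d)$ and $\tau_{jt}=\gamma d\,\xi_t^+$. If firm $j$ alone verifies $\varepsilon$ more than prescribed, with $\varepsilon$ of either sign, then $\xi_t=Z_t+\varepsilon$. Its loss in that period is
\[
\gamma\Bigl(\frac{(d-\varepsilon)^2}{2}+d(Z_t+\varepsilon)^+\Bigr)\ge\gamma\Bigl(\frac{d^2}{2}+dZ_t+\frac{\varepsilon^2}{2}\Bigr),
\]
with equality at $\varepsilon=0$. Obedience is therefore optimal for every realization of $(Z_t)$, and $\Eh[\tau]\le\gamma dm$.

\medskip\noindent\textbf{Proof of Part 2}

Let $h_t$ be the public history at the start of period $t$, and let $E_t$ denote expectation given $h_t$. The history $h_{t+1}$ consists of $h_t$, $Y_t$, and a new lottery. Strategies are public and future volumes are independent of the past. Hence firm $j$'s continuation payoff $W_{j,t+1}$ is a function of $h_{t+1}$ alone, whether or not the firm deviated in period $t$. Put
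\[
R_j=-(1-\delta)\tau_{jt}+\delta W_{j,t+1},\qquad \Lambda=\delta\overline W-\frac1n\sum_jR_j .
\]
Then $\Lambda\ge0$ almost surely, and
\begin{equation}\label{account}
W_t=(1-\delta)\gamma(\rho D_t-Q_t/2)+\delta\overline W-E_t[\Lambda].
\end{equation}

Suppose that one firm adds $\varepsilon>0$ to its verification in period $t$ only. The resulting conditional law of $h_{t+1}$ is the same whichever firm does so. Denote its expectation by $E_t^\varepsilon$. The exponential density $p$ satisfies $p(z-\varepsilon)\le e^{\varepsilon/m}p(z)$ for all real $z$, and $Z_t$ is independent of $h_t$ and of the current verification levels. The new law is thus at most $e^{\varepsilon/m}$ times the old one. In particular, the deviation has a finite expected payoff, and
\[
E_t^\varepsilon[\Lambda]\le e^{\varepsilon/m}E_t[\Lambda].
\]

A firm can make this deviation on any measurable set of histories $h_t$. Sustainability therefore implies that, almost surely,
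\[
(1-\delta)\gamma\bigl(\varepsilon E_t[d_{jt}]-\varepsilon^2/2\bigr)\le E_t[R_j]-E_t^\varepsilon[R_j].
\]
Averaging over $j$ gives
\begin{equation}\label{sumIC}
(1-\delta)\gamma(\varepsilon D_t-\varepsilon^2/2)\le E_t^\varepsilon[\Lambda]-E_t[\Lambda]\le(e^{\varepsilon/m}-1)E_t[\Lambda].
\end{equation}
Divide by $\varepsilon$ and let $\varepsilon\to0$ along a sequence. Since also $\Lambda\ge0$, we obtain $E_t[\Lambda]\ge(1-\delta)\gamma mD_t^+$. Substituting in \eqref{account} proves \eqref{recursion}.

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}
\textbf{Proof of Part 1}

Apply Part 1 of Lemma \ref{lem:waste} with $d=d_m$, and use \eqref{gain}.

\medskip\noindent\textbf{Proof of Part 2}

Let $\overline W=\sup_t\operatorname{ess\,sup}W_t$. It is finite, being at most $\gamma\rho^2/2$. We have $Q_t\ge D_t^2$ and $D_t\le\bar a$, and the maximum of $\gamma(\rho D-mD^+-D^2/2)$ over $D\le\bar a$ is $\Gamma(m)$. Hence \eqref{recursion} gives $\overline W\le(1-\delta)\Gamma(m)+\delta\overline W$. It follows that $W=E[W_0]\le\overline W\le\Gamma(m)$.

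Now let $m\ge\rho$, so that $\Gamma(m)=0$. Applying \eqref{recursion} with the bound $0$ gives $W_t\le-(1-\delta)\gamma Q_t/2$ for all $t$. If $W\ge0$, then $W_0=0$ almost surely. If $W_t=0$ almost surely, then $Q_t=0$, and so
\[
0=E_t\Bigl[-(1-\delta)\frac1n\sum_j\tau_{jt}+\delta W_{t+1}\Bigr].
\]
Both terms are nonpositive, so $W_{t+1}=0$ almost surely. By induction, $Q_t=0$ for all $t$.

\medskip\noindent\textbf{Proof of Part 3}

\emph{Step 1: Nonlinear charges.} Let $d=d_m>0$, and let $Z$ have the one-period law of the policy. Call a function $b$ on $[-\bar a,\infty)$ a \emph{schedule} if it is nondecreasing, $b(0)=0$, $E[b'(Z)]=1$, and $b'$ is bounded and Lipschitz with constant at most $1/d$. Prescribe $d$ and charge each firm $\gamma d\,b(\xi_t)^+$, where $\xi_t=Y_t-n(\bar a-d)$ and the charge is zero if $\xi_t<0$.

A unilateral deviation has $\varepsilon\ge-\bar a$. The deviator's expected loss in the period is at least
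\[
\gamma\Bigl(\frac{(d-\varepsilon)^2}{2}+dE[b(Z+\varepsilon)]\Bigr),
\]
with equality at $\varepsilon=0$. This function is convex in $\varepsilon$ and has derivative zero at $\varepsilon=0$. The agreement is thus sustainable, with gain
\begin{equation}\label{Wb}
W_b=\gamma\bigl(\rho d-d^2/2-dE[b(Z)]\bigr).
\end{equation}
It suffices to find a schedule with $E[b(Z)]<m$.

\emph{Step 2: A cheaper schedule.} If $E[Z]<m$, take $b(z)=z$. Otherwise $E[Z]=m$ and $Z$ is not exponential. By uniqueness of Laplace transforms, there is $\lambda>0$ with $\mu\equiv E[e^{-\lambda Z}]\ne1/(1+\lambda m)$. For small $|\eta|$,
\[
b(z)=\frac{z+\eta(1-e^{-\lambda z})}{1+\eta\lambda\mu}
\]
is a schedule, and
\[
E[b(Z)]-m=\frac{\eta\,\bigl(1-(1+\lambda m)\mu\bigr)}{1+\eta\lambda\mu}.
\]
This is negative for one sign of $\eta$.

\subsection{Proof of Proposition \ref{prop:tacit}}
We replace the charge by a chance of reversion to honest review, in the manner of \citet{gp}. Let $d=d_m$. Define $b_M$ by $b_M(0)=0$ and $b_M'(z)=\min\{1,(2-z/M)^+\}$, and put $b=b_M/E[b_M'(Z)]$. For large $M$ this is a bounded schedule in the sense of Section \ref{app:main}, and $E[b(Z)]\le m/\Pr(Z\le M)$. Fix $M$ so large that $W_b$ in \eqref{Wb} exceeds both $0$ and $\Gamma(m)-\eta$.

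The firms start with leniency $d$. After each period they switch to honest review forever with probability
\[
\frac{(1-\delta)\gamma d\,b(\xi_t)^+}{\delta W_b},
\]
which is at most one when $\delta$ is close to one. The value $V$ of the lenient phase solves
\[
V=(1-\delta)\gamma(\rho d-d^2/2)+\delta V-(1-\delta)\gamma dE[b(Z)]\,V/W_b,
\]
so $V=W_b$. The expected loss from reversion then equals the charge in Step 1 of Section \ref{app:main}, and no one-period deviation is profitable. Continuation values are bounded and flow payoffs are bounded above, so no other deviation is profitable either.

\subsection{Proof of Corollary \ref{cor:public}}
By Lemma \ref{lem:reduce}, $m>\rho$ for every $\beta$. By Proposition \ref{prop:main}, review is honest in every equilibrium. Equation \eqref{effort} becomes
\[
\beta-\frac l2\bar a(\beta)=\frac{lm}{2n}.
\]
The left side is continuous and strictly increasing, and it vanishes at $\beta_J$. It exceeds the right side near $\beta=1$, since $l(i+m/n)/2<1$. There is thus a unique solution, and it satisfies $\beta\ge\beta_J$. Together with honest review and no payments, it is an equilibrium.

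Let
\[
U^0(\beta)=\frac{X-I}{2}-\min_{a(\cdot)\in[0,1]}\sum_s\Bigl(fp_B(s)I(1-a(s))+P(s)\frac{ca(s)^2}{2}\Bigr).
\]
This function is continuous and nondecreasing in $\beta$. The minimum is attained by the honest rule $a(s)=ifp_B(s)/P(s)\le i$, so $U^0(\beta_J)=U_J$. Dropping the benefit of the inspector's own findings from \eqref{U} gives, for any agreement and policy,
\begin{equation}\label{Ubound}
U\ge U^0(\beta)-\frac\gamma2\Eh[d^2]-\frac{c}{2n^2}\Eh[Z^2].
\end{equation}
Here $d=0$ and $\Eh[Z^2]=2L^2/c^2$, which proves the bound.

\subsection{Proof of Proposition \ref{prop:private}}
We first bound the gain by the Fisher information of the draw. We then apply the bound to two distributions, and finally construct an agreement that attains it asymptotically against every distribution. Dividing payoffs and payments by $\gamma$, we take $\gamma=1$.

\subsubsection*{Step 1: A bound for all agreements}
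Suppose that $Z$ has a density $p$, and that for some $\kappa>\rho$, some $F$, and all $\varepsilon>0$,
\begin{equation}\label{smooth}
p(z-\varepsilon)\le e^{\varepsilon/\kappa}p(z)\ \text{ for all }z,\qquad
\int\bigl(\sqrt{p(z-\varepsilon)}-\sqrt{p(z)}\bigr)^2dz\le\frac{F\varepsilon^2}{4}.
\end{equation}
We claim that every sustainable agreement satisfies
\begin{equation}\label{fisher}
W\le\rho^2\sqrt{\delta FQ}-\Bigl(1-\frac\rho\kappa\Bigr)\frac Q2,\qquad\text{where }Q=\Eh[d^2].
\end{equation}

Let $V_j(z)$ and $D_j(z)$ be firm $j$'s expected discounted average payoff and leniency under obedience when $Z=z$. Let $V$ and $D$ be their averages over $j$.

Firm $j$ can deviate as follows. It runs its prescribed strategy, including its messages, as if it had always chosen the prescribed verification, but it adds $\varepsilon$ in every period. Fix the outcomes of all lotteries, which are independent of $Z$. By induction on $t$, the totals, messages, prescribed actions, and payments at $Z=z$ coincide with those under obedience at $Z=z+\varepsilon$. By \eqref{stage}, the deviation yields
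\[
E[V_j(Z+\varepsilon)+\varepsilon D_j(Z+\varepsilon)]-\varepsilon^2/2 .
\]

Let $w=p(Z-\varepsilon)/p(Z)$ and $S=(1-w)/\varepsilon$. By \eqref{smooth}, $w$ is bounded and has mean one, so the expectations are finite and $E[S]=0$. Averaging the incentive constraints over $j$ and dividing by $\varepsilon$ gives
\[
0\le E[SV(Z)-wD(Z)]+\varepsilon/2 .
\]
Multiply by $\rho$ and add $W=E[V(Z)]$:
\[
W\le E[(1+\rho S)V(Z)-\rho wD(Z)]+\rho\varepsilon/2 .
\]
We have $1+\rho S\ge\omega_\varepsilon\equiv1-\rho(e^{\varepsilon/\kappa}-1)/\varepsilon$, which is positive for small $\varepsilon$. Payments sum to a nonnegative amount, so dropping them from $V$ raises the right side. Using $1+\rho S-w=(\rho+\varepsilon)S$, we get
\begin{equation}\label{preFisher}
W\le\rho(\rho+\varepsilon)\Eh[Sd]-\omega_\varepsilon Q/2+\rho\varepsilon/2 .
\end{equation}

Leniency in period $0$ is independent of $Z$, so that period contributes nothing to $\Eh[Sd]$. The other periods have total weight $\delta$. By the Cauchy--Schwarz inequality, $\Eh[Sd]\le(\delta E[S^2]Q)^{1/2}$. Also,
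\[
E[S^2]=\varepsilon^{-2}E\bigl[(1+\sqrt w)^2(1-\sqrt w)^2\bigr]\le e^{\varepsilon/\kappa}F .
\]
Letting $\varepsilon\to0$ in \eqref{preFisher} proves \eqref{fisher}. It follows that
\begin{equation}\label{two}
W\le\frac{\delta\rho^4F}{2(1-\rho/\kappa)},\qquad\text{and}\qquad
\sqrt Q\le\frac{2\rho^2\sqrt F}{1-\rho/\kappa}\ \text{ if }W\ge0 .
\end{equation}

\subsubsection*{Step 2: Two distributions}
If $\sqrt p$ is absolutely continuous on the real line, the second condition in \eqref{smooth} holds with $F=4\int((\sqrt p)')^2$, the Fisher information. For the gamma density, proportional to $z^3e^{-4z/m}$, we can take $\kappa=m/4$ and $F=E[(3/Z-4/m)^2]=8/m^2$. Then \eqref{two} proves Part 1.

Next let $\chi(y)$ be proportional to $\Ai(y-\alpha)$ on $y\ge0$, with $\int\chi^2=1$, and let $\mu=\int y\chi^2$. We have $\chi(0)=0$ and $\chi''=(y-\alpha)\chi$. Multiply this equation by $\chi$, and separately by $y\chi'$, and integrate by parts. This gives $\int\chi'^2=\alpha-\mu$ and $\int\chi'^2=2\mu-\alpha$. Thus $\mu=2\alpha/3$ and $4\int\chi'^2=4\alpha/3$. Rescaled to have mean $m'$, the density $\chi^2$ has Fisher information $16\alpha^3/(27m'^2)$.

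Let $Z$ be the sum of such a variable, with $m'=m-\sqrt m$, and an independent exponential variable with mean $\kappa=\sqrt m$. The exponential term gives the first condition in \eqref{smooth}. Adding independent noise cannot increase Hellinger distance, so the second holds with $F=16\alpha^3/(27m'^2)$. By \eqref{two}, for large $m$,
\[
\Gamma^*(m)\le\frac{8\alpha^3}{27}\cdot\frac{\delta\rho^4}{(m-\sqrt m)^2(1-\rho/\sqrt m)} .
\]

\subsubsection*{Step 3: An agreement against an arbitrary distribution}
Fix $\eta\in(0,\alpha/3)$. Let $\nu=2\alpha/3$ and $A=\Ai'/\Ai$, and define
\[
v(y)=2\nu A(\nu y-\alpha+\eta)\qquad\text{for }y\ge-\eta/(2\nu).
\]
Since $A'(y)=y-A(y)^2$,
\begin{equation}\label{riccati}
-v'(y)-v(y)^2/2=2\nu^2(\alpha-\eta-\nu y).
\end{equation}
The standard expansions of $\Ai$ and $\Ai'$ \citep[\S9.7]{nist} give $A(y)=-y^{1/2}-1/(4y)+O(y^{-5/2})$ as $y\to\infty$. Hence $A'=-\frac12y^{-1/2}+O(y^{-2})$ and $A''=1-2AA'=O(y^{-3/2})$. So $v$ is bounded above, and for some constant $C$,
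\begin{equation}\label{vbounds}
|v^{(r)}(y)|\le C(1+|y|)^{1/2-r},\qquad r=0,1,2 .
\end{equation}

Let $Z\ge0$ have any distribution with $E[Z]\le m$. Below, $m$ is large, and the implied constants do not depend on this distribution or on $\delta$. They do not depend on $n$ either, because $\rho$ lies between $L\bar a/(2I)$ and $L\bar a/I$. For $z\ge-\bar a$, put
\[
\Delta_0(z)=\frac{\rho^2}{m}\bigl(v(z/m)-E[v(Z/m)]\bigr),\qquad
\sigma=\frac{E[(\Delta_0(Z)-\rho)\Delta_0'(Z)]}{1-E[\Delta_0'(Z)]},\qquad
\Delta=\Delta_0+\sigma .
\]
By \eqref{vbounds}, $E|\Delta_0(Z)|=O(1/m)$ and $\sup|\Delta_0'|=O(m^{-2})$. Hence
\begin{equation}\label{sigma}
\sigma=-\frac{\rho^3}{m^2}E[v'(Z/m)]+O(m^{-3}),
\end{equation}
and $\Delta\le\bar a$ for large $m$.

The agreement prescribes honest review in period $0$. The firms then compute $\zeta=Y_0-n\bar a$ and use leniency $\Delta(\zeta)$ in every later period. In period $t\ge1$ each firm pays
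\[
\bigl(|\Delta(\zeta)|+|\zeta|+\bar a\bigr)|\xi_t|,\qquad\text{where }\xi_t=Y_t-\zeta-n(\bar a-\Delta(\zeta)).
\]
Under obedience, $\zeta=Z$ and nothing is paid. If $\zeta<-\bar a$, which no single firm can cause, the agreement prescribes honest review without payments.

\subsubsection*{Step 4: Sustainability and gain}
Suppose that a firm adds $\varepsilon\ge-\bar a$ in period $0$. This choice is made without information about $Z$. Then $\zeta=Z+\varepsilon$ and $|\varepsilon|\le|\zeta|+\bar a$. In a later period the firm's leniency equals $\Delta(\zeta)-\varepsilon-\xi_t$. Its loss from leniency plus its payment is therefore at least $(\Delta(\zeta)-\varepsilon)^2/2$, whatever it does. Its total payoff is thus at most $\delta\Phi(\varepsilon)$, where
\[
\Phi(\varepsilon)=E\Bigl[\rho\Delta(Z+\varepsilon)-\frac12\bigl(\Delta(Z+\varepsilon)-\varepsilon\bigr)^2\Bigr].
\]
Obedience yields $\delta\Phi(0)$.

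The bounds \eqref{vbounds} justify differentiating twice under the expectation. The choice of $\sigma$ gives $\Phi'(0)=E[(\rho-\Delta)\Delta'+\Delta]=0$. Moreover, with $\Delta$ and its derivatives evaluated at $Z+\varepsilon$,
\[
\Phi''(\varepsilon)=E\bigl[(\rho-\Delta+\varepsilon)\Delta''-(1-\Delta')^2\bigr]=-1+O(m^{-2}).
\]
This estimate is uniform in $\varepsilon\ge-\bar a$, by \eqref{vbounds} and $|\varepsilon|\le|Z+\varepsilon|+\bar a$. So $\Phi$ is maximized at zero, and the agreement is sustainable.

Finally, $\Phi(0)=\rho\sigma-E[\Delta_0(Z)^2]/2-\sigma^2/2$. A variance is at most the second moment, so \eqref{sigma}, \eqref{riccati}, and $E[Z/m]\le1$ give
\begin{align*}
\Phi(0)&\ge\frac{\rho^4}{m^2}E\bigl[-v'(Z/m)-v(Z/m)^2/2\bigr]-O(m^{-3})\\
&\ge\frac{\rho^4}{m^2}\Bigl(\frac{8\alpha^3}{27}-2\nu^2\eta\Bigr)-O(m^{-3}).
\end{align*}
The gain is $\delta\Phi(0)$. Letting $m\to\infty$ and then $\eta\to0$ matches the upper bound in Step 2 and proves Part 2.

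\subsection{Proof of Corollary \ref{cor:private}}
Since $\rho<L/c$ for every $\beta$, Part 1 of Proposition \ref{prop:private} gives $\Eh[d^2]\to0$. By \eqref{effort},
\[
\beta-\frac l2\bar a(\beta)=\frac l2\Bigl(\frac mn-\Eh[d]\Bigr)\to0 .
\]
The left side vanishes at $\beta_J$ and increases at a rate of at least one, so $\beta\to\beta_J$. The claim about $U$ follows from \eqref{Ubound}, because $\gamma\le c$ and $E[Z^2]=5n/4$.

\subsection{Proof of Proposition \ref{prop:general}}
Write $g_j=-\phi_j'(x_j)$. The objective in \eqref{general} is continuous and tends to $-\infty$ as $x$ grows, so it has a maximizer.

For the upper bound, repeat the proof of Part 2 of Lemma \ref{lem:waste}. Make the deviation on sets of histories where the prescribed levels are bounded, so that its payoff is finite. The left side of \eqref{sumIC} becomes $(1-\delta)\frac1n\sum_j(\phi_j(x_j)-\phi_j(x_j+\varepsilon))$. Hence $E_t[\Lambda]\ge(1-\delta)m(\frac1n\sum_jg_j)^+$. Thus $W_t$ is at most $\delta\overline W$ plus $1-\delta$ times \eqref{general}. Taking the supremum bounds $\overline W$ by \eqref{general}.

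For the lower bound, take a maximizer $x$. We claim that $\sum_jg_j\ge0$. Otherwise the last term in \eqref{general} vanishes near $x$, so $x$ is a local maximizer of the first sum. That requires $x_j\le\bar a_j$, and hence $g_j\ge0$, for every $j$, a contradiction.

Prescribe $x$ in every period. With $\xi_t=Y_t-\sum_jx_j$, set
\[
\tau_{jt}=g_j\xi_t+\Bigl(\sum_{j'}g_{j'}\Bigr)(-\xi_t)^+ .
\]
These payments have a nonnegative sum. The second term is nonnegative and vanishes under obedience. By convexity, $\phi_j(x_j+\varepsilon)+g_j\varepsilon\ge\phi_j(x_j)$, so obedience is optimal for every realization of $(Z_t)$. Under any policy with budget $m$, the gain is at least \eqref{general}.

\subsection{Proof of Proposition \ref{prop:panels}}

\subsubsection*{Step 1: Payoffs under the cap}
Let $C(x)\ge\gamma x^2/2$ be the least cost of the critical level $x\in[0,1]$ under the cap. Equality holds for $x\le\bar a$, since the honest rule is below one. Scaling a rule down gives $C(x-\varepsilon)\le(1-\varepsilon/x)^2C(x)$, and so $C(x)-C(x-\varepsilon)\ge\gamma(x^2-(x-\varepsilon)^2)/2$. It follows that a firm with $|d_j|\ge\varepsilon$ gains at least $\gamma(\varepsilon|d_j|-\varepsilon^2/2)$ in the period by moving $\varepsilon$ toward $\bar a$.

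Relative to honest review, a firm's period payoff is $2Lf/n$ times the total leniency of the other panel, less its own nonnegative loss. Outsiders have period payoff zero before payments.

\subsubsection*{Step 2: Leniency is bounded by the range of equilibrium payoffs}
Let $\underline w_j$ be the infimum of party $j$'s perfect public equilibrium payoffs. Let $\Omega\ge0$ be the supremum of $\sum_j(w_j-\underline w_j)$ over equilibrium payoff vectors $w$, where the sum includes outsiders. These numbers are finite, because period payoffs are bounded and every party can refuse to pay.

Fix an equilibrium and a public history. Let $R_j(y)$ be party $j$'s value from the payment stage onward when the pair of totals is $y$, and put $r_j=R_j-\delta\underline w_j$. Refusing to pay guarantees $r_j\ge0$. Payments create no money, so $\sum_jr_j\le\delta\Omega$.

Fix a panel, and let $Z$ be the volume added to its total. Let a member $j$ add $\varepsilon<m$ whenever its realized leniency is at least $\varepsilon$. Given all verification levels, this has the same effect on the totals as moving the range of $Z$ from $[0,m]$ to $[\varepsilon,m+\varepsilon]$. Since $r_j\ge0$, the expected loss of continuation value is at most $E[r_j\mathbf 1\{Z<\varepsilon\}]$, computed under obedience. These losses sum over the panel to at most $\delta\Omega\varepsilon/m$. Summing the incentive constraints, dividing by $\varepsilon$, and letting $\varepsilon\to0$ gives
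\[
\sum_{j\in\text{panel}}E[d_j^+]\le M\equiv\frac{\delta\Omega}{(1-\delta)\gamma m}.
\]
The downward deviation, with the event $\{Z>m-\varepsilon\}$, gives the same bound for $\sum_{j\in\text{panel}}E[(-d_j)^+]$.

\subsubsection*{Step 3: The range is zero}
These bounds hold for both panels after every public history. The sum of all parties' payoffs is therefore at most $2LfM$. A firm that reviews honestly and never pays obtains at least $-2LfM/n$, and an outsider who never pays obtains at least zero. Since $Lf/\gamma=L\bar a/I\le L/c$,
\[
\Omega\le4LfM\le\frac{4\delta L}{(1-\delta)cm}\,\Omega .
\]
The coefficient on the right is below one. Hence $\Omega=0$, so $M=0$, and review is honest.

\end{document}
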